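# Universal Adaptive Synchronization of an Uncertain Nonlinear Dynamical Network

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks whether nodes that have no model and exchange no messages can synchronize a nonlinear network whenever a fully informed decentralized design can. Two randomized controllers are given. The first applies to networks with a compact state space, bounded actuators and a common clock. If some continuous decentralized dynamic feedback, vanishing at zero error, makes synchrony globally asymptotically stable, then this controller almost surely drives the time average of the error to zero. No smoothness or convergence rate is assumed, and small persistent noise is tolerated. Under these hypotheses, no controller can guarantee that the error itself converges. The second controller uses unconstrained inputs and needs neither compactness nor a clock. It almost surely achieves local or global asymptotic stability whenever some Lipschitz decentralized feedback, vanishing and differentiable at zero, achieves the corresponding robust exponential stability.

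## I. Introduction

Synchronization is a basic control objective in networks of oscillators, circuits and living cells. In such networks the equations are seldom known, and each controller sees only a small part of the state. It is therefore natural to ask how much must be known in order to synchronize them.

Zhou, Lu and Lü [1] showed that the laws $u_i=-d_ie_i$, $\dot d_i=k_i|e_i|^2$ overcome unknown Lipschitz couplings, provided that every node measures and directly actuates its whole state. They also expressed the view that the variety of structures and coupling mechanisms rules out a universal synchronization criterion. Here we study the following candidate for such a criterion: *a network can be synchronized without a model if it can be synchronized with one.*

Existing decentralized adaptive designs rely on structure. Examples are the Nussbaum-gain design of Ye [2] and the H-matrix theory of Sun, Rantzer, Li and Robertsson [3]. For centralized linear systems, Mårtensson [4] showed that structure can be replaced by a search through controllers, and switching controllers with Lyapunov stability followed in [5], [6]. The nonlinear methods of [7]–[9] are centralized and use a given candidate family or a parameterized model. For linear networks, [10] treats a finite family of known models, and [11] lets the nodes exchange data. We know of no earlier result that is decentralized, nonlinear and free of structural assumptions on the model.

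The main difficulty is that a node cannot tell whose fault its error is. A node with a wrong controller may see a tiny error while causing a large one elsewhere, and so make another node abandon a correct controller. We obtain three results.

1. Consider a network with a compact state space, bounded actuators and a common clock. One fixed local controller almost surely synchronizes it in the mean whenever some continuous finite-dimensional decentralized feedback, vanishing at zero error, makes synchrony globally asymptotically stable (Theorem 1). The amplification between nodes may be arbitrarily nonlinear, and convergence may be arbitrarily slow.
2. In this generality, convergence in the mean cannot be replaced by ordinary convergence, even for one node (Theorem 2).
3. Suppose that the informed feedback is Lipschitz, differentiable at zero and robustly exponentially stabilizing. Then a second fixed controller, with unconstrained inputs, almost surely gives asymptotic stability in the sense of Lyapunov, locally or globally (Theorems 3 and 4).

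Redrawing a controller at random after poor performance goes back to Ashby [12]. Related rules are used for payoff-based learning in finite games [13], [14], and our switching probabilities resemble those of [14]. That work needs an interdependence condition, which is not assumed here. Our second controller indexes its search by signal energy, as in [4]. Both controllers establish what is possible in principle, and their transients can be far too large for practical use.

Section II gives the model and the hypotheses. Section III states and proves the criteria. Section IV treats a Lorenz network, and Section V concludes.

## II. Preliminaries

### A. An uncertain nonlinear network model

Consider $N$ nodes described by
$$\dot x_i=f_i(x_i)+h_i(x_1,\dots,x_N,u_1,\dots,u_N),\qquad 1\le i\le N .$$
Collect in one vector $x$ the node states, the reference orbit $s$ if there is one, and any variables that generate time dependence. The network becomes
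$$\dot x=F(x,u),\qquad e=E(x),\qquad y_i=G_i(x),\qquad r_i=r_i(x). \tag{1}$$
All maps are continuous. The inputs satisfy $u_i\in\mathcal U\subseteq\mathbb R^m$. The state lies in a closed set $\Omega$ that is positively invariant under all such inputs.

The vector $e$ is the synchronization error. It may consist of the differences $x_i-s$, as in [1], or of the differences $x_i-x_j$. Node $i$ measures $y_i\in\mathbb R^p$, which vanishes when $e=0$. It may also measure an auxiliary signal $r_i\in\mathcal R=[-1,1]^{p'}$, such as $\tanh s$.

The controllers know only $\mathcal U$, $p$ and $p'$. They do not know $N$, $\Omega$, the state dimension or any map in (1). If solutions are not unique, our statements hold for every choice of solution that does not anticipate future random draws. Norms are Euclidean.

### B. Definitions and hypotheses

*Definition 1:* A *rule* of order $q\ge0$ is a continuous map $K:\mathbb R^{p+q}\times\mathcal R\to\mathcal U\times\mathbb R^q$. It defines the local controller
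$$(u_i,v_i)=K(\xi_i,r_i),\qquad \dot z_i=-z_i+v_i,\qquad \xi_i=(y_i,z_i). \tag{2}$$

Every continuous finite-dimensional dynamic output feedback can be written in this form.

*Definition 2:* The network *synchronizes in the mean* if $T^{-1}\int_0^T|e|\,dt\to0$. With the controllers started in their prescribed initial states, synchrony is *locally asymptotically stable* if for each $\varepsilon>0$ there is $\varrho>0$ such that $|e(0)|\le\varrho$ implies $\sup_t|e(t)|\le\varepsilon$ and $e(t)\to0$. It is *globally asymptotically stable* if, in addition, $e(t)\to0$ from every initial state.

The first two hypotheses are used for synchronization in the mean. Put $z=(z_1,\dots,z_N)$ and $\Delta=|e|+|z|$.

*Hypothesis 1:* (H1) The set $\Omega$ is compact and $\mathcal U=[-1,1]^m$.

*Hypothesis 2:* (H2) There are rules $K_1^*,\dots,K_N^*$ of some order $q$, with $K_i^*(0,r)=0$, and a class-$\mathcal{KL}$ function $\alpha$ such that every solution of the resulting closed loop in $\Omega\times\mathbb R^{Nq}$ satisfies
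$$\Delta(t)\le\alpha(\Delta(0),t).$$

We may assume that $\alpha(\rho,0)\ge\rho$.

*Remark 1:* Under H1, the estimate in H2 is equivalent to global asymptotic stability of the compact set $\{\Delta=0\}$ [15, Ch. 7]. The condition $K_i^*(0,r)=0$ says that no effort is needed at synchrony, and it cannot be dropped. For instance, if $\dot e=-e+u_1-c$ and $y_1\equiv0$, then node 1 cannot learn the constant $c$.

The other two hypotheses are used for asymptotic stability. Let $\mathcal K_\nu$ be the set of rules of order $\nu$ such that
$$K(0,r)=0,\qquad |K(\xi,r)-K(\xi',r')|\le\nu\big(|\xi-\xi'|+|\xi|\,|r-r'|\big). \tag{3}$$
A rule acts on a longer vector $z_i$ by ignoring the additional coordinates and assigning them $v=0$. Thus $\mathcal K_\nu\subset\mathcal K_{\nu+1}$. Let $\bar\rho\in(0,\infty]$ and $X=(e,z)$.

*Hypothesis 3:* (H3) $\mathcal U=\mathbb R^m$. There is $c_0\ge1$ such that $|y_i|\le c_0|e|$ whenever $|e|\le\bar\rho$. Solutions with bounded $e$ and $u$ do not escape in finite time.

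*Hypothesis 4:* (H4) There are rules $K_i^*\in\mathcal K_{\nu^*}$, differentiable at $\xi=0$ uniformly in $r$, and constants $\gamma,\lambda>0$ with the following property. If $(u_i,v_i)=K_i^*(\xi_i,r_i)+\delta_i(t)$ with $\delta$ piecewise continuous, then
$$|X(t)|\le\gamma \mathrm e^{-\lambda t}|X(0)|+\gamma\int_0^t\mathrm e^{-\lambda(t-t')}|\delta(t')|\,dt' \tag{4}$$
for as long as $|X|,|\delta|\le\bar\rho$.

Additional controller coordinates obey $\dot z=-z+\delta$. After replacing $(\gamma,\lambda)$ by $(\gamma+1,\min\{\lambda,1\})$, we may therefore use (4) with any finite number of them.

*Remark 2:* Suppose that the error system has the form $\dot e=\bar F(e,u,t)$, $y_i=\bar G_i(e,t)$, $r_i=r_i(t)$, where $\bar F$ and $\bar G_i$ are Lipschitz uniformly in $t$. Then (4) follows from uniform exponential stability, locally or globally, by the standard converse argument [16]. Indeed, let the unperturbed flow satisfy $|\phi(t+h;t,X)|\le C\mathrm e^{-2\lambda h}|X|$, and put
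$$V(t,X)=\sup_{h\ge0}\mathrm e^{\lambda h}|\phi(t+h;t,X)|.$$
The supremum is attained for $h\le\lambda^{-1}\ln C$, so $V$ is uniformly Lipschitz in $X$. Moreover $|X|\le V\le C|X|$, and $D^+V\le-\lambda V+C'|\delta|$ along perturbed solutions.

None of the rules, functions or constants in H2–H4 is known to the controllers.

## III. Universal Adaptive Synchronization

### A. Synchronization in the mean

Let $\mathcal L$ be the following countable set of rules of all orders. Their components are polynomials with rational coefficients, with the $u$-components clipped to $[-1,1]$ and the $v$-components clipped to $[-L,L]$ for some positive integer $L$. Fix a probability distribution $\mu$ that gives positive mass to every rule in $\mathcal L$.

Divide time into consecutive *episodes* $n=2,3,\dots$. For $j\ge1$, the episodes with $2^j\le n<2^{j+1}$ form *block* $j$, and each of them has length $j$. Put $\theta_j=\mathrm e^{-\sqrt j}$.

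**Controller A.** Each node draws its first rule from $\mu$. At the start of every episode it sets $z_i=0$ and then runs (2). At the end of episode $n$ of block $j$ it computes
$$\ell_i(n)=\min\Big\{1,\ \sup_{\text{episode }n}\big(|y_i|+|u_i|\big)\Big\}.$$
It draws a new rule from $\mu$ with probability
$$\theta_j^{\,1/\ell_i(n)}, \tag{5}$$
and otherwise keeps its rule. The probability (5) is zero if $\ell_i(n)=0$. All draws use independent randomness.

We allow a continuous disturbance $w=(w_0,\dots,w_N)$, acting by $\dot x=F(x,u)+w_0$ and $y_i=G_i(x)+w_i$, provided that the state remains in $\Omega$.

**Theorem 1:** Suppose that H1 and H2 hold and that every node uses Controller A. For each $\varepsilon\in(0,1)$ there is $\bar w>0$ with the following property. For every initial state and every disturbance with $\limsup_{t\to\infty}|w(t)|<\bar w$, almost surely
$$\frac1T\operatorname{meas}\Big\{t\le T:\ \max\big(|e(t)|,|u_1(t)|,\dots,|u_N(t)|\big)>\varepsilon\Big\}=O\big(\mathrm e^{-\sqrt{\ln T}}\big). \tag{6}$$
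In particular, if $w(t)\to0$, the network almost surely synchronizes in the mean.

The constant in (6) may depend on the network, on $\varepsilon$ and on the realization.

We need two lemmas. The first is a standard robustness property (cf. [15, Ch. 7]). Put $M_0=1+\max_\Omega|E|$. An *$\eta$-solution* is an absolutely continuous curve in $\Omega\times\mathbb R^{Nq}$ whose derivative is almost everywhere within $\eta$ of the closed-loop vector field of H2.

*Lemma 1:* For each $\varepsilon\in(0,1]$ there is $\eta>0$ such that every $\eta$-solution with $\Delta(0)\le M_0$ satisfies
$$\Delta(t)\le\alpha(\Delta(0),t)+\varepsilon .$$

*Proof:* Choose $\varepsilon'\in(0,\varepsilon]$ with $\alpha(\varepsilon',0)\le\varepsilon/2$, and choose $T>0$ with $\alpha(M_0,T)\le\varepsilon'/2$. We claim that, for small $\eta$,
$$\Delta(t)<\alpha(\Delta(0),t)+\varepsilon'/2\qquad(t\le T).$$
Otherwise take counterexamples with $\eta\to0$, each stopped at its first time of equality. They lie in the compact set $\{\Delta\le\alpha(M_0,0)+1\}$ and are uniformly Lipschitz. A subsequence converges to an exact solution that attains equality, which contradicts H2.

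It follows that $\Delta(T)\le\varepsilon'$. Applying the claim on successive intervals of length $T$ gives $\Delta(t)\le\alpha(\varepsilon',0)+\varepsilon'/2\le\varepsilon$ for $t\ge T$. ∎

Call a rule in $\mathcal L$ *$\tau$-good* for node $i$ if it has order $q$ and is within $\tau$ of $K_i^*$ on the compact set
$$|y_i|\le1+\max_\Omega|G_i|,\qquad |z_i|\le\alpha(M_0,0)+2,\qquad r_i\in\mathcal R .$$
By the Weierstrass theorem, such rules exist for every $\tau>0$. Call episode $n$ *$\varepsilon$-calm* if $|e|\le\varepsilon$ throughout it and $\ell_i(n)\le\varepsilon$ for all $i$.

The next lemma says that a node with small signals does no harm, whatever rule it holds.

*Lemma 2:* For each $\varepsilon\in(0,1)$ there is $\tau=\tau(\varepsilon)\in(0,\varepsilon]$ such that the following holds for all large $n$. Suppose that, in each of the episodes $n-1$ and $n$, we have $|w|\le\tau$ and every node either holds a $\tau$-good rule or has $\ell_i\le\tau$. Then episode $n$ is $\varepsilon$-calm.

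*Proof:* In either episode, let $z_i$ denote the actual controller state if node $i$ holds a $\tau$-good rule, and put $z_i\equiv0$ otherwise. A node of the second kind has $|u_i|\le\tau$ and $|G_i(x)|\le2\tau$. Since $K_i^*(0,r)=0$, its pair $(u_i,0)$ differs from $K_i^*((G_i(x),0),r_i)$ by an amount that tends to zero uniformly as $\tau\to0$.

Fix $\varepsilon'\in(0,1]$ and take the corresponding $\eta$ from Lemma 1. By uniform continuity, if $\tau$ is small, then $(x,z)$ is an $\eta$-solution for as long as $|z|\le\alpha(M_0,0)+2$. The episode starts with $z=0$, so Lemma 1 gives $\Delta\le\alpha(M_0,0)+1$. Hence the restriction on $z$ is never reached.

For large $n$, episode $n-1$ is long enough to end with $|e|\le2\varepsilon'$. Throughout episode $n$ we then have
$$\Delta\le\alpha(2\varepsilon',0)+\varepsilon'.$$
By compactness, $G_i(x)\to0$ uniformly on $\Omega$ as $E(x)\to0$. Thus, by choosing first $\varepsilon'$ and then $\tau$ small, we obtain $|e|\le\varepsilon$ and $|y_i|+|u_i|\le\varepsilon$ at every node with a good rule. The other nodes have $\ell_i\le\tau\le\varepsilon$. ∎

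*Proof of Theorem 1:* We count how often the number of wrong rules crosses each of its $N$ possible thresholds, using a different accuracy for each threshold.

*Step 1: Accuracies.* Put $a_{N+1}=1/\varepsilon$. For $k=N,N-1,\dots,0$ define
$$\varepsilon_k=1/a_{k+1},\qquad \tau_k=\tau(\varepsilon_k),\qquad a_k=a_{k+1}+1/\tau_k . \tag{7}$$
Let $\bar w=\min_k\tau_k$. A node is *right* if it holds a $\bar w$-good rule, and *wrong* otherwise. There is $\pi_0>0$ such that a fresh draw makes any given node right with probability at least $\pi_0$. Let $W_n$ be the number of wrong nodes in episode $n$.

*Step 2: Frequencies.* Fix a block $j$, and write $\theta=\theta_j$ and $\zeta=2^{-j/3}$. Consider the following fractions of the episodes $n$ of this block:

- $U_k$: those with $W_n<k\le W_{n+1}$;
- $\Lambda_k$: those with $W_n\le k$ in which some wrong node has $\ell_i(n)>\tau_k$;
- $B_k$: those with $W_n\le k$ that are not $\varepsilon_k$-calm.

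Put $S_k=U_1+\dots+U_k$. Note that $S_0=0$ and $U_{N+1}=0$. Upward and downward crossings of a threshold alternate. Hence the fraction of episodes with $W_{n+1}<k\le W_n$ is at most $U_k+2^{-j}$.

Condition each crossing event on the history just before the random choices at the end of episode $n$. By the Azuma–Hoeffding inequality, its frequency in the block differs from its average conditional probability by more than $\zeta$ with probability at most $2\exp(-2^{j/3}/2)$. By the Borel–Cantelli lemma, almost surely this difference is at most $\zeta$ for all $2N$ types of crossing and all large $j$.

Take $j$ so large that this holds, that $N\theta\le1/2$, and that Lemma 2 and its bound on $w$ apply for every $\varepsilon_k$. Below, $C$ denotes constants independent of $j$.

*Step 3: Three inequalities.* Suppose that $W_n=l$ and that some wrong node has $\ell_i(n)>\tau_k$. The conditional probability that this node becomes right while no other node redraws is at least
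$$\pi_0\theta^{1/\tau_k}(1-\theta)^{N-1}\ge\tfrac12\pi_0\theta^{1/\tau_k}.$$
This event is a downward crossing of the threshold $l$. Summing over $1\le l\le k$ gives
$$\Lambda_k\le C\theta^{-1/\tau_k}(S_k+\zeta). \tag{8}$$

Next let episode $n$ be counted by $B_k$. By Lemma 2, some wrong node has $\ell_i>\tau_k$ in episode $n$ or in episode $n-1$. In the second case, either $W_{n-1}\le k$ or the threshold $k+1$ has just been crossed downward. Allowing for the first episode of the block, we get
$$B_k\le2\Lambda_k+U_{k+1}+C\zeta. \tag{9}$$

Finally, an upward crossing of $k+1$ requires $W_n\le k$ and at least one redraw. By (5), a redraw has conditional probability at most $N\theta^{1/\varepsilon_k}$ after an $\varepsilon_k$-calm episode, and at most $N\theta$ after any episode. Therefore
$$U_{k+1}\le N\theta^{1/\varepsilon_k}+N\theta B_k+\zeta. \tag{10}$$
Substituting (9) into (10) and using $N\theta\le1/2$ yields
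$$U_{k+1}\le2N\theta^{a_{k+1}}+2\Lambda_k+C\zeta. \tag{11}$$

*Step 4: Induction.* As $j\to\infty$, we have $\zeta=o(\theta^a)$ for every fixed $a$. We show that $S_k=O(\theta^{a_k})$ for $0\le k\le N$. This is trivial for $k=0$. If it holds for $k$, then (7) and (8) give $\Lambda_k=O(\theta^{a_{k+1}})$. By (11), $U_{k+1}=O(\theta^{a_{k+1}})$. Since $a_k>a_{k+1}$, the assertion holds for $k+1$.

For $k=N$, inequalities (8) and (9) now give
$$B_N=O(\theta^{1/\varepsilon})=O(\mathrm e^{-\sqrt j}).$$
Here $B_N$ is the fraction of all episodes of block $j$ that are not $\varepsilon$-calm.

Let $T$ lie in block $j$. The measure in (6) is at most a constant times
$$\sum_{l\le j}l\,2^l\mathrm e^{-\sqrt l}=O\big(j2^j\mathrm e^{-\sqrt j}\big),$$
while $(j-1)2^{j-1}\le T\le\mathrm e^j$ for large $j$. This proves (6). If $w\to0$, apply (6) with $\varepsilon=1/2,1/3,\dots$ and use the boundedness of $e$. ∎

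The rare bursts allowed by (6) cannot be eliminated.

**Theorem 2:** Consider any causal, possibly randomized, controller with a scalar measurement and input values in $[-1,1]$, whose closed loops have unique solutions. There are a one-node system with Lipschitz data, satisfying H1 and H2, and an initial state for which $\Pr\{e(t)\to0\}<1$.

*Proof:* Let $J_k=[4^{-k},2\cdot4^{-k}]$ for $k\ge1$. Let $G$ be Lipschitz and nondecreasing on $[0,1]$, with $G(0)=0$ and $G=4^{-k}$ on $J_k$. Given numbers $g_k\in[0,1]$, define $g$ to be $1$ outside the intervals $J_k$, equal to $g_k$ on the middle third of $J_k$, and linearly interpolated on the outer thirds. On $\Omega=[0,1]^2$ consider
$$\dot e_1=-e_1\big(g(e_1)+(e_2-\tfrac12)_+\big),\qquad \dot e_2=-e_2+u^2,\qquad y=G(e_1),$$
with $e(0)=(1,0)$. The data are Lipschitz, and H1 holds.

If all $g_k$ are positive, then H2 holds with $u=0$. If exactly one $g_k$ vanishes, then H2 holds with $u=\min\{1,4^k|y|\}$. Indeed, $e_1$ is nonincreasing. It cannot converge to a point of $J_k$, because then $u=1$ and $e_2\to1$. It cannot converge to any other positive value, because $g>0$ there. Hence $e\to0$, and stability follows from the monotonicity of $e_1$.

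Assume that the controller achieves $e\to0$ almost surely for all these systems. We choose positive numbers $g_1,g_2,\dots$ recursively. Let $P_k$ be the system with parameters $(g_1,\dots,g_{k-1},0,1,1,\dots)$. In $P_k$, the state $e_1$ cannot cross the middle third of $J_k$ while $e_2\le1/2$. The first time $t_k$ at which $e_1\in J_k$ and $e_2\ge1/2$ is therefore almost surely finite. Choose $T_k$ with $\Pr\{t_k\le T_k\}\ge1-2^{-k}$. Then choose $g_k\in(0,1]$ with $g_kT_k<\ln(5/4)$, so that crossing this middle third with $e_2\le1/2$ takes longer than $T_k$.

Let $P$ be the system with parameters $(g_1,g_2,\dots)$, and drive it with the input generated in the closed loop of $P_k$. The two systems have the same $e_2$. They have the same $e_1$ until it enters $J_k$, and afterwards both values remain in $J_k$ up to time $\min\{t_k,T_k\}$. Their outputs thus agree up to that time. By causality and uniqueness, this is also the closed-loop motion of $P$.

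Consequently, with probability at least $1-2^{-k}$, system $P$ has $e_2\ge1/2$ at some time when $e_1\in J_k$. Almost surely this happens for all large $k$. These times tend to infinity, because $e_1(t)\ge\mathrm e^{-3t/2}$. Hence $e\not\to0$ for $P$, a contradiction. ∎

### B. Local synchronization

We now replace H1 and H2 by H3 and H4. There is no longer a compact set in which to search, so the controller must confine the state itself. It uses fixed random rules on concentric shells to limit the amplitude, and it searches only inside a slowly growing ball.

By the Arzelà–Ascoli theorem, there is a finite set $\mathcal N(\nu,R,\eta)\subset\mathcal K_\nu$ that approximates every member of $\mathcal K_\nu$ within $\eta R$ on $\{|\xi|\le R\}\times\mathcal R$. Condition (3) is invariant under $K\mapsto RK(\cdot/R,\cdot)$. Hence the size $M(\nu,\eta)$ of this set can be taken independent of $R$.

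Let $\nu_0,\nu_1,\dots$ run through the values $2,3,\dots$ in order, with the value $\nu$ repeated $M(\nu,\nu^{-3})^\nu$ times. Put $\nu_{-k}=\nu_k$ and $M_k=M(\nu_k,\nu_k^{-3})$. Then, for every $N$,
$$\sum_{k>0}M_k^{-N}=\sum_{k<0}M_k^{-N}=\infty. \tag{12}$$
For $k\in\mathbb Z$ define
$$R_0=1,\qquad R_k=\nu_k^2R_{k-1},\qquad \sigma_k=R_k/\nu_k,\qquad \rho_k=\min\{R_{k-1},1/\nu_k\}.$$
Note that $R_{k-1}<\sigma_k<R_k$. Let $\mathcal T_k=\mathcal N\big(\nu_k,R_k,\rho_k/(\nu_kR_k)\big)$.

Partition the integers $b$, called *stages*, into consecutive groups indexed increasingly by $k\in\mathbb Z$. Group $k$ contains $|\mathcal T_k|^{\nu_k}$ stages. Let $k(b)$ be the group of stage $b$, and define
$$D_0=1,\qquad D_b=\nu_{k(b)}^4D_{b-1}.$$

**Controller B.** Node $i$ makes the following draws, uniformly and independently.

- For each $k$ it draws $\Phi_{i,k}$ from $\mathcal N(\nu_k,R_k,\nu_k^{-3})$.
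- For each stage $b$ it draws $P_{i,b}$ from $\mathcal T_k$, where $k=k(b)$. It sets $\Psi_{i,b}=P_{i,b}$ for $|\xi|\ge\rho_k$ and for $\xi=0$, and
$$\Psi_{i,b}(\xi,r)=\frac{|\xi|}{\rho_k}P_{i,b}\Big(\frac{\rho_k\xi}{|\xi|},r\Big)\qquad(0<|\xi|<\rho_k).$$

The node starts with $z_i=0$ and uses the updating law
$$\dot d_i=|\xi_i|^2,\qquad d_i(0)=0. \tag{13}$$
Let $t_i=\inf\{t:d_i(t)>0\}$. Until time $t_i+1$ the node is idle, with $(u_i,v_i)=0$. Afterwards it is active. It is in stage $b$ when $D_{b-1}\le d_i<D_b$, and it then runs (2) with
$$K_{i,b}=\chi_{k(b)-1}\Psi_{i,b}+\sum_{l\ge k(b)}(\chi_l-\chi_{l-1})\Phi_{i,l},\qquad \chi_l(\xi)=\min\{1,(2-|\xi|/R_l)_+\}. \tag{14}$$

Here $z_i$ is a finitely supported sequence. Formula (14) is a locally finite convex combination. While $\xi_i$ and $d_i$ stay bounded, only finitely many stages, rules and coordinates of $z_i$ are used.

*Lemma 3:* Suppose that H3 and H4 hold and that every node uses Controller B. Almost surely there are arbitrarily negative integers $k$, each with a stage $b$ in group $k$, such that
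$$|e(0)|\le\min\{R_k,\sqrt{D_b}\}/\nu_k \tag{15}$$
implies the following. The solution exists for all $t\ge0$, it satisfies $|X|\le R_k$ and $d_i<D_b$, and $X$ and $u$ tend to zero. If $\bar\rho=\infty$, there are also arbitrarily large positive $k$ with this property.

*Proof:* *Step 1: Favorable draws.* Call $k$ *favorable* if group $k$ contains a stage $b$ such that, for all $i$,
$$|\Phi_{i,k}-K_i^*|\le R_{k-1}/\nu_k,\qquad |P_{i,b}-K_i^*|\le\rho_k/\nu_k\qquad\text{on }|\xi|\le R_k. \tag{16}$$
If $\nu_k\ge\max\{N,\nu^*\}$, this has probability at least
$$M_k^{-N}\Big(1-\big(1-|\mathcal T_k|^{-N}\big)^{|\mathcal T_k|^{\nu_k}}\Big)\ge\tfrac12M_k^{-N}.$$
These events are independent. By (12) and the second Borel–Cantelli lemma, favorable indices are almost surely unbounded in both directions.

Fix a favorable $k$ with $|k|$ large, and a stage $b$ as in (16). If $\bar\rho<\infty$, take $k$ so negative that $\sqrt N(3+\nu^*)R_k\le\bar\rho$. Assume (15), and let $[0,T)$ be the maximal interval on which $c_0|X|<R_k$ and all $d_i<D_b$. On this interval $|\xi_i|\le c_0|X|<R_k$. Put
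$$\delta_i=(u_i,v_i)-K_i^*(\xi_i,r_i).$$
Let $\delta_i^a$ equal $\delta_i$ when node $i$ is active, and zero otherwise.

*Step 2: Amplitude of the mismatch.* Every active node is in a group $k'\le k$. If $|\xi_i|\ge2R_{k-1}$, then (14) reduces to $\Phi_{i,k}$, and (16) gives $|\delta_i|\le\sigma_k$.

Suppose that $|\xi_i|\le2R_{k-1}$. Wherever their weights in (14) are nonzero, the rules satisfy
$$|\Psi|\le2\sigma_{k'},\qquad |\Phi_{i,k}|\le2\sigma_k,\qquad |\Phi_{i,l}|\le2\nu_lR_l\le4\sigma_{l+1}\quad(l<k).$$
Also $|K_i^*|\le2\sigma_k$. In both cases, therefore,
$$|\delta_i^a|\le6\sigma_k. \tag{17}$$

*Step 3: Energy of the mismatch.* Let $\omega(\rho)$ be the supremum of
$$|K_i^*(\xi,r)-\partial_\xi K_i^*(0,r)\xi|/|\xi|$$
over $i$, $r$ and $0<|\xi|\le\rho$. Put $\kappa_k=1/\nu_k+2\omega(\rho_k)$. By H4, $\kappa_k\to0$ as $|k|\to\infty$.

On $|\xi|\le R_k$ we have $|\Psi_{i,b}-K_i^*|\le\kappa_k|\xi|$. For $|\xi|\ge\rho_k$ this follows directly from (16). For smaller $\xi$, apply (16) at $\rho_k\xi/|\xi|$, and compare $K_i^*$ with its linearization at that point and at $\xi$. In stage $b$, the only other rule used is $\Phi_{i,k}$, and it is used only for $|\xi|>R_{k-1}$. Hence $|\delta_i|\le\kappa_k|\xi_i|$ throughout stage $b$.

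In stage $b-h$, where $h\ge1$, all rules in use have group or shell indices in $[k-h,k]$. Consecutive values of $\nu$ differ by at most one, so $|\delta_i|\le(2\nu_k+h)|\xi_i|$. By (13), the integral of $|\xi_i|^2$ over that stage is at most
$$D_{b-h}\le\nu_k^{-4}16^{1-h}D_b.$$
Since $\sum_{h\ge1}(2+h/2)^216^{1-h}<7$, we obtain
$$\int_0^T|\delta_i^a|^2dt\le(\kappa_k^2+7\nu_k^{-2})D_b\le8\kappa_k^2D_b. \tag{18}$$
This bound holds whether or not node $i$ ever reaches stage $b$. For this reason the nodes need not coordinate their searches.

*Step 4: Closing the estimates.* An idle node has $\delta_i=0$ before $t_i$, and $|\delta_i|\le\nu^*c_0|X|$ on $[t_i,t_i+1]$. Apply Gronwall's inequality to $\mathrm e^{\lambda t}|X(t)|$ in (4). With $\Gamma=\gamma\exp(\gamma N\nu^*c_0)$, this gives
$$|X(t)|\le\Gamma\mathrm e^{-\lambda t}|e(0)|+\Gamma\int_0^t\mathrm e^{-\lambda(t-t')}|\delta^a(t')|\,dt'. \tag{19}$$
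By (15) and (17),
$$c_0|X(t)|\le c_0\Gamma\big(1+6\sqrt N/\lambda\big)R_k/\nu_k .$$
By (15), (18) and Young's convolution inequality,
$$\sqrt{d_i(t)}\le c_0\|X\|_{L^2(0,T)}\le c_0\Gamma\big(1/\sqrt{2\lambda}+\sqrt{8N}/\lambda\big)\kappa_k\sqrt{D_b}.$$
For large $|k|$, the right-hand sides are at most $R_k/2$ and $\sqrt{D_b}/2$. Only finitely many rules are then used, so $u$ is bounded, and H3 excludes finite escape. Hence $T=\infty$.

By (18), $\delta^a\in L^2(0,\infty)$, so (19) gives $X\to0$. Each of the finitely many rules used is linearly bounded, and therefore $u\to0$. ∎

**Theorem 3:** Suppose that H3 and H4 hold for some $\bar\rho>0$. Under Controller B, synchrony is almost surely locally asymptotically stable. For all sufficiently small initial errors, the $d_i$ converge, the inputs tend to zero, and every node switches finitely often.

*Proof:* Given $\varepsilon>0$, choose $k$ in Lemma 3 so negative that $R_k\le\varepsilon$, and let $\varrho$ be the right-hand side of (15). The lemma gives stability and convergence. Each $d_i$ is nondecreasing and bounded, and it is positive when its node becomes active. It therefore converges and meets finitely many thresholds after that time. ∎

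*Remark 3:* The law of [1] does not give stability in this sense, even for $\dot e=e+u$. With $u=-de$, $\dot d=e^2$ and $d(0)=0$, the quantity $e^2+(d-1)^2$ is constant. Every nonzero initial error therefore grows to size at least one.

### C. Global synchronization

The same controller gives a global criterion.

**Theorem 4:** Suppose that H3 and H4 hold with $\bar\rho=\infty$. Under Controller B, synchrony is almost surely globally asymptotically stable. On one event of probability one, and for all initial states, the $d_i$ converge, the inputs tend to zero, and every node switches finitely often.

*Proof:* Stability follows from Theorem 3. The right-hand side of (15) is at least $\min\{R_{k-1},\sqrt{D_{b-1}}\}$, which tends to infinity as $k\to+\infty$. Hence Lemma 3 applies to every initial state. ∎

*Corollary 1:* Let the reference orbit exist for all time, let the inputs be unconstrained, and let the error system be as in Remark 2 with globally Lipschitz data. Suppose that some decentralized rules satisfying (3), differentiable at zero uniformly in $r$, make it uniformly globally exponentially stable. Then Controller B almost surely makes synchrony globally asymptotically stable.

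*Proof:* H3 is immediate, and Remark 2 gives H4. ∎

## IV. An Example

Consider $N$ Lorenz systems, each with one sensor and one actuator:
$$\begin{aligned}
\dot x_{i1}&=a(x_{i2}-x_{i1})+h_i(x)+\varphi_i(u_i),\\
\dot x_{i2}&=cx_{i1}-x_{i2}-x_{i1}x_{i3},\\
\dot x_{i3}&=x_{i1}x_{i2}-bx_{i3}.
\end{aligned}$$
Here $a=10$, $b=8/3$ and $c=28$. The reference $s$ is an uncoupled Lorenz orbit, $e_i=x_i-s$, and $y_i=e_{i1}$.

The unknown continuous couplings satisfy $|h_i|\le\min\{H,L|e|\}$. The unknown actuator characteristics $\varphi_i:[-1,1]\to\mathbb R$ are continuous and strictly monotone, with $\varphi_i(0)=0$. Each may be increasing or decreasing, and arbitrarily flat at zero.

For $Q_i=x_{i2}^2+(x_{i3}-c)^2$, one has
$$\tfrac12\dot Q_i\le-Q_i+\frac{b^2c^2}{4(b-1)}\le-Q_i+900.$$
Fix $P\ge30$. The sets $Q_i\le P^2$ are positively invariant, and on them every sufficiently large bound on $|x_{i1}|$ is preserved. The same holds for $s$. These bounds define a set $\Omega$ satisfying H1.

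For $V=|e|^2/2$, the terms containing $x_{i1}e_{i2}e_{i3}$ cancel, and
$$\dot V\le-|e|^2+\sum_ie_{i1}\big(p_i+\varphi_i(u_i)\big),\qquad p_i=(a+c-s_3)e_{i2}+s_2e_{i3}+h_i .$$
On $\Omega$ we have $|p_i|\le A$ and $|p_i|\le L'|e|$, where
$$A=2P(a+2P)+H,\qquad L'=a+2P+L.$$

Assume that the actuators are strong enough that $|\varphi_i(\pm1)|\ge A$. Let $\operatorname{sat}_A$ denote clipping to $[-A,A]$, and consider the continuous rules
$$u_i=\varphi_i^{-1}\big(-\operatorname{sat}_A(\kappa y_i)\big).$$
Each term of the sum in $\dot V$ is nonpositive when the clipping is active, and is at most $p_i^2/(4\kappa)$ otherwise. For $\kappa\ge NL'^2/2$, it follows that $\dot V\le-V$. Thus H2 holds, and by Theorem 1 Controller A almost surely synchronizes the network in the mean from every state in $\Omega$.

Now let the inputs be unconstrained, with $\varphi_i(u)=\beta_iu$ for unknown $\beta_i\ne0$, and assume only that $|h_i|\le L|e|$. Keep $s$ in the bounded set above, but allow arbitrary node states. The inputs $u_i=-\kappa y_i/\beta_i+\delta_i$ give
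$$\dot V\le-V+\max_i|\beta_i|\,|e|\,|\delta|.$$
Hence H3 and H4 hold with $\bar\rho=\infty$, although the network is not globally Lipschitz. By Theorem 4, Controller B almost surely makes synchrony globally asymptotically stable.

These calculations only verify the hypotheses. Neither controller uses them.

## V. Conclusions

For compact networks with bounded actuators and a common clock, the existence of a continuous, globally stabilizing decentralized feedback that vanishes at synchrony is a sufficient criterion for model-free synchronization in the mean. Ordinary convergence cannot be guaranteed in that generality. It is recovered by a second controller, together with Lyapunov stability, when the inputs are unconstrained and the informed feedback is Lipschitz, differentiable at zero and robustly exponentially stabilizing. Neither controller requires messages between the nodes. It remains open whether ordinary convergence is attainable without communication when the informed feedback has only a prescribed nonexponential rate.
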